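\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\acqf}{\rho\textnormal{KG}}
\newcommand{\VaR}{\textnormal{VaR}}
\newcommand{\CVaR}{\textnormal{CVaR}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Likelihood Ratio Proof of Gradient Consistency\\
for Bayesian Optimization of Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Cakmak, Astudillo, Frazier and Zhou that the sample path gradient of $\acqf$, the knowledge gradient for VaR and CVaR, is asymptotically unbiased and consistent. By Bayes' rule, the candidate point affects the next posterior only through a smooth likelihood ratio. The bias of the gradient estimator is therefore the expected product of a fixed score and the error in the \emph{value} of the empirical risk measure. No sensitivity theory for VaR or CVaR is needed. The proof allows an environmental variable of any dimension, does not require it to have a density, and gives convergence in mean square with no condition on the relative sample sizes.
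\end{abstract}

\section{Introduction}

Bayesian optimization (BO) of risk measures addresses the problem $\min_x\rho[F(x,W)]$, in which $F$ is an expensive function, $W$ is an environmental random variable, and $\rho$ is Value-at-Risk (VaR) or Conditional Value-at-Risk (CVaR). Cakmak et al.\ \cite{CAFZ} model $F$ as a Gaussian process (GP) and select each evaluation by maximizing an acquisition function called $\acqf$. They estimate its gradient from $K$ simulated observations, $M$ sample paths for each observation, and $L$ draws of $W$. Their main theoretical result, \cite[Proposition 1]{CAFZ}, says that this estimator is asymptotically unbiased and consistent. Their supplement makes the statement precise for one-dimensional $W$.

The argument in \cite{CAFZ} treats one sample path at a time. It cuts the path into monotone pieces, differentiates the distribution function of $F(x,W)$, and then applies separate sensitivity theorems for quantiles \cite{JF} and for CVaR \cite{HL}.

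In this work, we average over the path before differentiating. Let $r$ and $r_L$ be the exact and empirical risks of a path at the inner solution. We find a random vector $S$, which does not depend on $L$, such that
\[
 \nabla\acqf=-\E[rS]
 \qquad\text{and}\qquad
 \E[\text{gradient estimator}]=-\E[r_LS].
\]
Convergence of the gradients then reduces to the elementary fact that $r_L\to r$. This leads to the following results.
\begin{itemize}
\item We prove the result of \cite{CAFZ}, as formalized in its supplement, under weaker assumptions and with one argument for both risk measures (Proposition \ref{prop-main}). The entire proof consists of Lemmas \ref{lem-risk} and \ref{lem-score} and three short steps.
\item We use the same score to handle two features of the implementation that the analysis in \cite{CAFZ} idealizes: sampling through a Cholesky factor, and computing the inner solutions from the same samples as the gradient.
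\end{itemize}

Section \ref{sec-background} reviews related work. Sections \ref{sec-setup} and \ref{sec-model} describe the risk measures and the GP model, with one lemma each. Section \ref{sec-gradient} proves the main result and then its two refinements, and Section \ref{sec-conclusion} concludes. A supplement, on which the main text does not rely, treats degenerate noise-free posteriors and the gradient of the inner problem.

\section{Background}\label{sec-background}

\subsection{Bayesian optimization}

The use of an envelope theorem and sample path derivatives to optimize a knowledge gradient appears in \cite{WPWF}, and \cite{CAFZ} carries it over to risk measures. We keep this outer step, which is Danskin's argument \cite{Danskin}. Later theory for BO of risk measures, such as \cite{Nguyen,Margraf}, concerns the regret of other algorithms. We know of no proof of the gradient result other than the one in \cite{CAFZ}.

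\subsection{Gradient estimation}

Sample path estimators of VaR and CVaR sensitivities were developed in \cite{Hong,HL}, and \cite{JF} simplified the analysis for quantiles. Moving a derivative from an irregular integrand onto a smooth density is the classical likelihood ratio method \cite{Glynn}, whose relation to sample path derivatives is explained in \cite{LEcuyer}. It has been applied to CVaR in \cite{Tamar}, where the parameter acts on the distribution inside the risk measure, and to a constrained knowledge gradient in \cite{Chen}.

Closest to our computation are \cite{Goda,AoLi}, which differentiate the observation likelihood to obtain the gradient of expected information gain with respect to a design. Those papers use the resulting formulas to construct estimators. We use such a formula to analyze the existing estimator of \cite{CAFZ}.

\section{Problem setup}\label{sec-setup}

Let $\X\subset\R^{d_\X}$ be compact, let $W$ have compact support $\W\subset\R^{d_\W}$, and fix $\alpha\in(0,1)$. We assume:
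\begin{itemize}
\item[(A1)] The distribution of $W$ has no atoms, and $\W$ is connected.
\end{itemize}
This covers the setting of \cite{CAFZ}, a positive continuous density on a one-dimensional domain, which we read as an interval. Some condition of this kind is needed, since the empirical VaR itself fails to converge if the distribution has a gap at level $\alpha$.

Write $\|\cdot\|$ for the supremum norm. For $f\in C(\W)$, let $r(f)$ denote either
\[
 \VaR_\alpha[f(W)]=\inf\{t:\Pb(f(W)\le t)\ge\alpha\}
 \quad\text{or}\quad
 \CVaR_\alpha[f(W)]=\frac1{1-\alpha}\int_\alpha^1\VaR_\beta[f(W)]\,d\beta .
\]
When $f(W)$ has no atoms, the latter equals the conditional tail expectation used in \cite{CAFZ}. Let $w_1,w_2,\ldots$ be independent copies of $W$, which we call the \emph{grid}. Sorting $f(w_1),\ldots,f(w_L)$ into $f_{(1)}\le\dots\le f_{(L)}$, the corresponding empirical risk is
\begin{equation}\label{eq-empirical}
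 r_L(f)=f_{(\lceil L\alpha\rceil)}
 \quad\text{or}\quad
 r_L(f)=\frac1{\lceil L(1-\alpha)\rceil}\sum_{l=\lceil L\alpha\rceil}^Lf_{(l)} .
\end{equation}

\begin{lemma}\label{lem-risk}
The maps $r$ and $r_L$ vanish at $0$ and are $2$-Lipschitz. For almost every grid, $r_L\to r$ uniformly on compact subsets of $C(\W)$.
\end{lemma}
\begin{proof}
Quantiles and order statistics are $1$-Lipschitz, and the weights in \eqref{eq-empirical} sum to at most $2$. Almost surely the empirical distribution of the grid converges weakly to that of $W$. For such a grid and every $f$, the empirical distribution of the $f(w_l)$ converges weakly to that of $f(W)$. The support $f(\W)$ of the limit is an interval, so its quantile function is continuous, and the empirical quantiles converge at every level in $(0,1)$. This settles VaR. For CVaR, $r_L(f)$ is within $O(\|f\|/L)$ of the average of the empirical quantiles over $(\alpha,1)$, and bounded convergence applies. The Lipschitz bound makes the convergence uniform on compact sets.
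\end{proof}

\section{Statistical model}\label{sec-model}

Let $\Pb_n$ be the GP posterior of $F$ after $n$ evaluations, with mean $\mu$ and covariance $\Sigma$. An evaluation at a candidate $u\in\X\times\W$ has independent Gaussian noise of variance $\sigma^2(u)$. Its outcome can be written as
\[
 \mu(u)+s(u)Z,\qquad s^2(u)=\Sigma(u,u)+\sigma^2(u),\qquad Z\sim N(0,1).
\]
The \emph{fantasy} $\Pb_{u,z}$ is the posterior after observing this outcome with $Z=z$, and $\E_{u,z}$ is its expectation. We fix $u$ and assume:
\begin{itemize}
\item[(A2)] The sample paths of $F$ and the function $\sigma^2$ are $C^1$ on an open set containing $\X\times\W$.
\item[(A3)] The covariance kernel of the fantasy is strictly positive definite.
\end{itemize}
The proofs in \cite{CAFZ} take the GP being sampled, which is the fantasy, to have a strictly positive definite kernel jointly with its derivative. Assumption (A3) keeps only the part about function values, and we use two of its consequences.

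First, $F(x,w)\ne F(x,w')$ almost surely for fixed $x$ and $w\ne w'$. In particular, by (A1) and Fubini's theorem, $F(x,W)$ has no atoms for almost every path. Second, $\sigma(u)>0$, because the fantasy variance at $u$ is $\Sigma(u,u)\sigma^2(u)/s^2(u)$. (The supplement covers $\sigma\equiv0$, with positivity imposed only on the prior.)

Let $U$ be a small closed ball around $u$ on which $\sigma>0$. The letter $v$ denotes a point of $U$, $\nabla$ is the gradient in the candidate, and $c$ denotes constants that do not depend on $K,L,M$.

As in \cite{CAFZ}, the estimator uses a fantasy path that is differentiable in the candidate. Precisely, a \emph{path sampler} is a random function $\widehat F(v;\cdot)$ that has law $\Pb_{v,z}$ given $Z=z$, is $C^1$ in $v$, and satisfies
\[
 \E\Lambda^2<\infty,\qquad \Lambda:=\sup_{v\in U}\|\nabla\widehat F(v;\cdot)\| .
\]
The existence of such a path is postulated in \cite{CAFZ}. It follows from the Gaussian conditioning formula known as Matheron's rule (see \cite{Wilson}). With $\widetilde F\sim\Pb_n$, $\varepsilon\sim N(0,1)$ and $Z$ independent, set
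\begin{equation}\label{eq-matheron}
 \widehat F(v;\cdot)=\widetilde F(\cdot)+\frac{\Sigma(\cdot,v)}{s^2(v)}
 \bigl(\mu(v)+s(v)Z-\widetilde F(v)-\sigma(v)\varepsilon\bigr).
\end{equation}
By Fernique's theorem \cite{Fernique}, the norm of a Gaussian element of a separable Banach space has moments of all orders. Applied to $\|\widetilde F\|_{C^1}$ on a compact neighborhood of $\X\times\W$ containing $U$, this also shows that $\mu$ and $\Sigma$ are $C^1$. Hence, for \eqref{eq-matheron}, both $\Lambda$ and $\|\widehat F(v;\cdot)\|_{C^1}$ are at most $c(1+|Z|+|\varepsilon|+\|\widetilde F\|_{C^1})$, and \eqref{eq-matheron} is a path sampler.

By Bayes' rule, the density of $\Pb_{v,z}$ with respect to $\Pb_n$ is the ratio of two normal densities,
\[
 \ell(v,z,F)=\frac{s(v)}{\sigma(v)}
 \exp\left(\frac{z^2}2-\frac{(\mu(v)+s(v)z-F(v))^2}{2\sigma^2(v)}\right).
\]
We call $S=\nabla\log\ell$ the \emph{score}. On $U$ we have $|S|\le c(1+|z|+\|F\|_{C^1})^2$, so \eqref{eq-matheron} gives
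\begin{equation}\label{eq-moment}
 \E_{v,z}\bigl[\|F\|^2+|S|^2\bigr]\le b(z):=c(1+z^4).
\end{equation}

\begin{lemma}\label{lem-score}
If $\Phi$ is measurable and $|\Phi(F)|\le c(1+\|F\|)$, then
$\nabla\,\E_{v,z}[\Phi]=\E_n[\Phi\ell S]=\E_{v,z}[\Phi S]$.
\end{lemma}
\begin{proof}
We have $\E_{v,z}[\Phi]=\E_n[\Phi\ell]$. For fixed $z$, the density $\ell$ is bounded uniformly in $v\in U$ and $F$. Thus $\nabla(\Phi\ell)=\Phi\ell S$ is dominated by a cubic polynomial in $\|F\|_{C^1}$, and we may differentiate under $\E_n$.
\end{proof}

\section{The gradient of $\acqf$}\label{sec-gradient}

Write $F_x=F(x,\cdot)$. The inner objective and the acquisition function are
\[
 J(v,z,x)=\E_{v,z}[r(F_x)],\qquad
 \acqf(v)=\min_{x\in\X}\E_n[r(F_x)]-\E\Bigl[\min_{x\in\X}J(v,Z,x)\Bigr].
\]
Our last assumption is also made in \cite{CAFZ}.
\begin{itemize}
\item[(A4)] For almost every $z$, the function $J(u,z,\cdot)$ has a unique minimizer $x_*(z)$.
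\end{itemize}

Independently of the grid, draw $K$ independent fantasies $Z^i$ and, for each of them, $M$ conditionally independent paths $\widehat F^{ij}$ from a path sampler. All paths share the grid. Let $\Gamma^{ij}(x)$ be the gradient at $v=u$ of $r_L(\widehat F^{ij}(v;x,\cdot))$, computed with the ordering in \eqref{eq-empirical} held fixed and ties broken by index. Then $|\Gamma^{ij}(x)|\le2\Lambda^{ij}$. The estimator analyzed in \cite{CAFZ} is
\begin{equation}\label{eq-estimator}
 \widehat g=-\frac1K\sum_{i=1}^K\frac1M\sum_{j=1}^M\Gamma^{ij}\bigl(x_*(Z^i)\bigr).
\end{equation}

\begin{proposition}\label{prop-main}
Under \textnormal{(A1)--(A4)}, for both VaR and CVaR, $\acqf$ is differentiable at $u$ and
\[
 \E\bigl|\widehat g-\nabla\acqf(u)\bigr|^2\le c\Bigl(\frac1K+\delta_L\Bigr)
 \qquad\text{for all }K,L,M\ge1,
\]
where $\delta_L$ does not depend on $K$ or $M$ and tends to zero as $L\to\infty$. In particular, $\widehat g$ is asymptotically unbiased and consistent as $K,L,M\to\infty$ in any manner.
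\end{proposition}

\begin{proof}
\emph{The true gradient.} By Lemma \ref{lem-score},
\[
 g(v,z,x):=\nabla J(v,z,x)=\E_n[r(F_x)\ell S]=\E_{v,z}[r(F_x)S].
\]
Both $J$ and $g$ are continuous in $(v,x)$ by dominated convergence, and $|g|\le b(z)$ by \eqref{eq-moment}. Fix $z$ as in (A4), and let $x_v$ minimize $J(v,z,\cdot)$. Then
\[
 J(v,z,x_v)-J(u,z,x_v)\le\min_xJ(v,z,x)-\min_xJ(u,z,x)\le J(v,z,x_*)-J(u,z,x_*).
\]
As $v\to u$, compactness and uniqueness give $x_v\to x_*$, so both bounds equal $g(u,z,x_*)\cdot(v-u)+o(|v-u|)$. The minimum is $b(z)$-Lipschitz in $v$, and we may therefore integrate over $z$ to get
\begin{equation}\label{eq-true}
 \nabla\acqf(u)=-\E[r(F_{x_*})S].
\end{equation}
Here $Z\sim N(0,1)$, $F\sim\Pb_{u,Z}$ and $x_*=x_*(Z)$.

\emph{The mean of the estimator.} Fix $z$, $x$ and a grid of distinct points. Almost surely the sampled values have no ties at $u$, so their ordering is locally constant and $\Gamma^{ij}(x)$ is a true gradient. The difference quotients are bounded by $2\Lambda^{ij}$. Dominated convergence and Lemma \ref{lem-score} now give
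\[
 \E[\Gamma^{ij}(x)\mid Z^i=z,\text{grid}]=\nabla\,\E_{u,z}[r_L(F_x)]=\E_{u,z}[r_L(F_x)S].
\]
Setting $x=x_*(z)$, integrating over $z$ and using \eqref{eq-true}, we obtain
\begin{equation}\label{eq-bias}
 \E[\widehat g\mid\text{grid}]-\nabla\acqf(u)
 =\E\bigl[\bigl(r(F_{x_*})-r_L(F_{x_*})\bigr)S\bigm|\text{grid}\bigr].
\end{equation}

\emph{The error.} By the Cauchy--Schwarz inequality, the mean square of \eqref{eq-bias} is at most $\delta_L\,\E|S|^2$, where
\[
 \delta_L:=\E\bigl|r(F_{x_*})-r_L(F_{x_*})\bigr|^2 .
\]
The integrand is at most $16\|F\|^2$, so $\delta_L\to0$ by Lemma \ref{lem-risk}. Given the grid, the $K$ outer terms of \eqref{eq-estimator} are independent, so the conditional variance of $\widehat g$ is at most $4\E\Lambda^2/K$. Adding the two contributions proves the claim.
\end{proof}

\begin{remark}
The first lemma in the supplement of \cite{CAFZ} asserts that the distribution function of $F(x,W)$ is continuously differentiable wherever its value lies in $(0,1)$. This fails when the path has an interior local maximum that is not global, because the left derivative at that level is infinite. The proof above needs no such statement.
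\end{remark}

This completes the proof of the result formalized in \cite{CAFZ}. The next two subsections extend it to the estimator as implemented.

\subsection{Sampling with a Cholesky factor}

The implementation in \cite{CAFZ} generates the values on the grid as $Y=m+C\zeta$. Here $m$ is their fantasy mean, $C$ is the Cholesky factor of their fantasy covariance, and $\zeta\sim N(0,I_L)$ is held fixed. The derivative of $Y$ need not be the restriction of one random function for all $L$. We control it with the classical fact that marginalization cannot increase Fisher information.

\begin{proposition}\label{prop-cholesky}
Proposition \ref{prop-main} also holds for the Cholesky sampler.
\end{proposition}
\begin{proof}
For a fixed grid, $x$ and $z$, the vector $Y$ has the correct law and is $C^1$ near $u$, with an integrable Lipschitz constant. Hence \eqref{eq-bias} is unchanged, and it remains to bound the variance.

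Let a dot denote the derivative in one coordinate of the candidate, and put $a=C^{-1}\dot m$ and $A=C^{-1}\dot C$. Differentiating the normal log density shows that the score of $Y$ is $a^\top\zeta+\zeta^\top A\zeta-\operatorname{tr}A$. By Lemma \ref{lem-score}, applied to bounded functions of the grid values, this score is the conditional expectation of the corresponding coordinate of $S$ given those values. Since $A$ is triangular, $\operatorname{tr}(A^2)\ge0$, and so
\[
 \E|C^{-1}\dot Y|^2=|a|^2+\operatorname{tr}(AA^\top)
 \le|a|^2+\operatorname{tr}(AA^\top)+\operatorname{tr}(A^2)
 =\E\bigl(a^\top\zeta+\zeta^\top A\zeta-\operatorname{tr}A\bigr)^2\le b(z).
\]
The length of each row of $C$ is a fantasy standard deviation, which is bounded uniformly. Thus $\E\max_l|\dot Y_l|^2\le c\,b(z)$, and the conditional variance of $\widehat g$ is at most $c/K$.
\end{proof}

\subsection{Inner solutions computed from the samples}

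In practice, $x_*(Z^i)$ is replaced by a measurable minimizer $\widehat x^{\,i}$ of the average of the $M$ empirical risks, and the same samples are reused for the gradient. We need the uniform law of large numbers \cite[Lemma 2.4]{NM}: if i.i.d.\ random functions on a compact set have an integrable envelope, and at each point are almost surely continuous, then their averages converge to their mean uniformly, in probability.

\begin{proposition}\label{prop-saa}
Assume \textnormal{(A1)--(A4)}, and replace $x_*(Z^i)$ by $\widehat x^{\,i}$ in \eqref{eq-estimator}.
\begin{itemize}
\item[(a)] With a path sampler, $\widehat g\to\nabla\acqf(u)$ in mean square as $K,L,M\to\infty$ in any manner.
\item[(b)] With the Cholesky sampler, the same holds conditionally on almost every grid, if first $M\to\infty$ and then $K,L\to\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
Condition on the grid and on $Z^i=z$, outside a null set, and drop the index $i$. Put $\overline\Gamma=M^{-1}\sum_j\Gamma^j(\widehat x)$ and $d=d_\X$.

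(a) The variance bound is unchanged and $|\E\overline\Gamma|\le2\E[\Lambda\mid Z=z]$, so it suffices to prove $\E\overline\Gamma\to g(u,z,x_*)$. Let $R^j(v,x)$ be the empirical risk of the $j$-th path, and let $V(v)=\min_x\sum_jR^j(v,x)$.

Almost surely, there is no $x$ at which more than $d$ paths have ties. This is Bulinskaya's covering argument (see \cite{AW}). Choose $d+1$ paths and a pair of grid points for each. The differences of the paired values form a Lipschitz random map $\X\to\R^{d+1}$, whose value at $x$ has a density bounded uniformly in $x$, by (A3) and independence. If its Lipschitz constant is at most $k$, a zero forces it to be within $k\delta$ of $0$ at one of the $O(\delta^{-d})$ points of a $\delta$-net. This has probability $O(\delta)$. Let $\delta\to0$, and take a union over $k$ and the finitely many choices.

Since $V(v)\le\sum_jR^j(v,\widehat x)$ with equality at $u$, every unit vector $e$ satisfies
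\[
 \limsup_{t\downarrow0}\frac{V(u+te)-V(u)}t\le M\,e\cdot\overline\Gamma+4d\max_j\Lambda^j .
\]
The quotients are bounded by $2\sum_j\Lambda^j$, and $\E\max_j\Lambda^j=O(\sqrt M)$. The proof of Lemma \ref{lem-score}, applied to $M$ independent paths, gives $\nabla\E V=\E[V\sum_jS^j]=M\,\E[VS^1]$. Fatou's lemma, applied for every $e$, therefore yields
\[
 \E\overline\Gamma=\E[VS^1]+O(M^{-1/2}).
\]

Let $V^-$ and $\widehat x^{\,-}$ be the minimum and a minimizer at $u$ when the first path is left out. Then $V^-$ is independent of $S^1$, and $\E S^1=0$ by Lemma \ref{lem-score}. Hence
\[
 \E[VS^1]=\E[(V-V^-)S^1],\qquad R^1(u,\widehat x)\le V-V^-\le R^1(u,\widehat x^{\,-}).
\]
By Lemma \ref{lem-risk}, $\E_{u,z}\sup_x|r_L(F_x)-r(F_x)|\to0$. Together with the uniform law for $r(F_x)$, this shows that both sample averages converge uniformly to $J(u,z,\cdot)$ in probability. By (A4), $\widehat x$ and $\widehat x^{\,-}$ tend to $x_*$ in probability. Writing $F$ for the first path, we conclude that $V-V^-\to r(F_{x_*})$ in probability, with $|V-V^-|\le2\|F\|$. Thus $\E[VS^1]\to g(u,z,x_*)$.

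(b) Let $J_L(x)=\E_{u,z}[r_L(F_x)]$ and $g_L(x)=\E_{u,z}[r_L(F_x)S]$. For fixed $L$, the sampled risks and their gradients are almost surely continuous at each $x$, and are bounded by a multiple of $1+|z|+|\zeta|$. Their averages therefore converge uniformly to $J_L$ and $g_L$ in probability, and $|\overline\Gamma|^2$ is uniformly integrable in $M$. Integrating over $z$ as well, we get
\[
 \limsup_{M\to\infty}\E|\overline\Gamma-g(u,Z,x_*)|^2
 \le\E\sup_{x\in\arg\min J_L}|g_L(x)-g(u,Z,x_*)|^2 .
\]
By Lemma \ref{lem-risk}, $J_L\to J$ and $g_L\to g$ uniformly in $x$. The right side thus tends to zero, by (A4) and domination by $4b(Z)^2$. Finally, $-K^{-1}\sum_ig(u,Z^i,x_*(Z^i))$ converges in mean square to \eqref{eq-true}.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

We showed that the gradient estimator for $\acqf$ converges because the empirical risk converges. The likelihood of the next observation supplies the smoothness in the candidate, and identity \eqref{eq-bias} takes the place of the sensitivity theorems for VaR and CVaR. For the same reason, the dimension of $W$ plays no role.

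{\small
\begin{thebibliography}{99}

\bibitem{CAFZ} S.~Cakmak, R.~Astudillo, P.~Frazier, and E.~Zhou, ``Bayesian optimization of risk measures,'' in \emph{Advances in Neural Information Processing Systems}, 2020, with supplement. arXiv:2007.05554.

\bibitem{JF} G.~Jiang and M.~C. Fu, ``On estimating quantile sensitivities via infinitesimal perturbation analysis,'' \emph{Operations Research}, vol.~63, pp.~435--441, 2015.

\bibitem{HL} L.~J. Hong and G.~Liu, ``Simulating sensitivities of conditional value at risk,'' \emph{Management Science}, vol.~55, pp.~281--293, 2009.

\bibitem{WPWF} J.~Wu, M.~Poloczek, A.~G. Wilson, and P.~I. Frazier, ``Bayesian optimization with gradients,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{Danskin} J.~M. Danskin, ``The theory of max-min, with applications,'' \emph{SIAM Journal on Applied Mathematics}, vol.~14, pp.~641--664, 1966.

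\bibitem{Nguyen} Q.~P. Nguyen, Z.~Dai, B.~K.~H. Low, and P.~Jaillet, ``Value-at-risk optimization with Gaussian processes,'' in \emph{International Conference on Machine Learning}, 2021.

\bibitem{Margraf} V.~Margraf, J.~Hanselle, V.~Bengs, S.~Lebedeva, E.~H\"ullermeier, and M.~Wever, ``Bayesian optimization of CVaR with unknown hyperparameters,'' arXiv:2610.18306, 2026.

\bibitem{Hong} L.~J. Hong, ``Estimating quantile sensitivities,'' \emph{Operations Research}, vol.~57, pp.~118--130, 2009.

\bibitem{Glynn} P.~W. Glynn, ``Likelihood ratio gradient estimation: An overview,'' in \emph{Proceedings of the Winter Simulation Conference}, pp.~366--375, 1987.

\bibitem{LEcuyer} P.~L'Ecuyer, ``A unified view of the IPA, SF, and LR gradient estimation techniques,'' \emph{Management Science}, vol.~36, pp.~1364--1383, 1990.

\bibitem{Tamar} A.~Tamar, Y.~Glassner, and S.~Mannor, ``Optimizing the CVaR via sampling,'' arXiv:1404.3862, 2014.

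\bibitem{Chen} W.~Chen, S.~Liu, and K.~Tang, ``A new knowledge gradient-based method for constrained Bayesian optimization,'' arXiv:2101.08743, 2021.

\bibitem{Goda} T.~Goda, T.~Hironaka, W.~Kitade, and A.~Foster, ``Unbiased MLMC stochastic gradient-based optimization of Bayesian experimental designs,'' arXiv:2005.08414, 2020.

\bibitem{AoLi} Z.~Ao and J.~Li, ``On estimating the gradient of the expected information gain in Bayesian experimental design,'' arXiv:2308.09888, 2023.

\bibitem{Wilson} J.~T. Wilson, V.~Borovitskiy, A.~Terenin, P.~Mostowsky, and M.~P. Deisenroth, ``Efficiently sampling functions from Gaussian process posteriors,'' in \emph{International Conference on Machine Learning}, 2020.

\bibitem{Fernique} X.~Fernique, ``Int\'egrabilit\'e des vecteurs gaussiens,'' \emph{C. R. Acad. Sci. Paris S\'er. A}, vol.~270, pp.~1698--1699, 1970.

\bibitem{NM} W.~K. Newey and D.~McFadden, ``Large sample estimation and hypothesis testing,'' in \emph{Handbook of Econometrics}, vol.~4, ch.~36, Elsevier, 1994.

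\bibitem{AW} J.-M. Aza\"is and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\end{thebibliography}
}

\appendix
\section{Supplement: noise-free evaluations and inner gradients}

Two related statements lie outside Proposition \ref{prop-main}. If the positivity assumption of \cite{CAFZ} is imposed on the prior alone, it permits $\sigma\equiv0$, and the fantasy then has no density with respect to $\Pb_n$. Also, \cite{CAFZ} passes through an auxiliary result on gradients in $x$, which our proof bypasses. For completeness we prove both. This takes more work than Proposition \ref{prop-main}, with Gaussian integration by parts in place of the score.

Throughout, (A2) holds, $\W$ is an interval, $W$ has a positive continuous density $p$, and the prior kernel of $F$ and its derivative is jointly strictly positive definite on the open set in (A2). The noise is either everywhere positive or identically zero. In the second case $u$ must be a new point, so that $s(u)>0$. We then call the evaluated points and the candidate \emph{pinned}, and take $U$ small enough to avoid the evaluated points. In both cases, the fantasy kernel is strictly positive definite away from pinned points, and the derivative in $w$ has positive variance everywhere.

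\begin{proposition}\label{prop-supp}
With a path sampler, the following hold for both VaR and CVaR.
\begin{itemize}
\item[(a)] If $\sigma\equiv0$ and \textnormal{(A4)} holds, then $\acqf$ is differentiable at $u$, and \eqref{eq-estimator} converges to its gradient in mean square as $K,L\to\infty$, uniformly in $M$.
\item[(b)] Fix $u$ and $z$. If $\sigma\equiv0$, suppose that the values at the pinned points are distinct. Then $J(u,z,\cdot)$ is $C^1$, and $M^{-1}\sum_j\nabla_x\,r_L(\widehat F^j(u;x,\cdot))\to\nabla_xJ(u,z,x)$ in mean square as $L,M\to\infty$.
\end{itemize}
\end{proposition}

Fix $z$ and $\theta=(v,x)$, and let $f=\widehat F(v;x,\cdot)$ be given by \eqref{eq-matheron}. Write $\kappa$ for its covariance kernel, $q$ for its VaR, and $B=\{w:f(w)=q\}$.

\begin{lemma}\label{lem-level}
Almost surely, $B$ contains at most one zero of $f'$.
\end{lemma}
\begin{proof}
We again use a covering argument of Bulinskaya type. Fix $t\in\W$ with $\kappa(t,t)>0$, and put $h=\kappa(\cdot,t)$. Then $f=f_0+\tau h$, where $\tau$ is a nondegenerate normal variable independent of $f_0$. Condition on $f_0$, so that $q=q(\tau)$ is Lipschitz, and put $H_\tau=f_0+\tau h-q(\tau)$. We claim that, for almost every $\tau$, each common zero $w$ of $H_\tau$ and $H_\tau'$ satisfies $h(w)=q'(\tau)$.

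Take compact intervals $I,I',T$ with rational endpoints and $I\cap I'=\emptyset$. Let $T_I$ consist of those $\tau\in T$ for which all difference quotients of $q$ between $\tau$ and other points of $T$ lie in $I$. For $w\in h^{-1}(I')$ and $\tau_1,\tau_2\in T_I$,
\[
 |H_{\tau_1}(w)-H_{\tau_2}(w)|\ge\operatorname{dist}(I,I')\,|\tau_1-\tau_2| .
\]
A common zero in $h^{-1}(I')$ forces $|H_\tau|=o(\delta)$, uniformly in $\tau\in T$, at one of the $O(1/\delta)$ points of a $\delta$-net of $h^{-1}(I')$. The set of such $\tau\in T_I$ thus has measure $O(1/\delta)\,o(\delta)$, and is null. Every differentiability point of $q$ that violates the claim belongs to one of these countably many sets. This proves the claim.

Let $t$ range over a countable dense set. Almost surely, any two zeros $w\ne w'$ of $f'$ in $B$ then satisfy $\kappa(w,\cdot)=\kappa(w',\cdot)$, so both are pinned. But $f'$ is almost surely nonzero at the finitely many pinned points.
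\end{proof}

Let $D$ be the derivative of $f$ in one coordinate of $v$ in case (a), or of $x$ in case (b), where $v=u$ stays fixed. Let $\gamma_L(\theta)$ be the expectation, given the grid, of the corresponding derivative of $r_L(f)$. In case (a), we assume that the fantasy observation differs from all earlier observations. This condition is open in $v$, and at $v=u$ it excludes only finitely many $z$.

\begin{lemma}\label{lem-stable}
There is a number $\gamma(\theta)$ such that $\gamma_{L_k}(\theta_k)\to\gamma(\theta)$ in probability whenever $\theta_k\to\theta$ and $L_k\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq-matheron}, the corresponding functions satisfy $f_k\to f$ in $C^1$ and $D_k\to D$ uniformly, with a square integrable bound. By Lemma \ref{lem-risk}, the empirical VaR $q_k$ of $f_k$ tends to $q$. Since $f(W)$ almost surely has no atoms, the sample derivative for CVaR tends to $(1-\alpha)^{-1}\int_{\{f\ge q\}}Dp\,dw$, and dominated convergence applies. For VaR, the sample derivative is $D_k(\widehat w_k)$, where $\widehat w_k$ is the grid point with $f_k(\widehat w_k)=q_k$.

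We first show that $\widehat w_k$ approaches a finite set $B_0\subset B$. If $B$ is finite, take $B_0=B$. Otherwise, Lemma \ref{lem-level} shows that $B$ has a single accumulation point $w_\infty$, and that its other points are simple roots of $f=q$. By Fubini's theorem, $f_k'\ne0$ almost everywhere. A change of variables then shows that, given the paths and $q_k$, the point $\widehat w_k$ is distributed on the roots of $f_k=q_k$ with weights proportional to $p/|f_k'|$. Outside any open neighborhood of $w_\infty$, the total weight stays bounded for large $k$, since those roots lie near finitely many simple roots of $f=q$, at most one near each. On the other hand, each interior simple root $w$ contributes a weight tending to $p(w)/|f'(w)|$, which is arbitrarily large for $w$ near $w_\infty$. Thus we may take $B_0=\{w_\infty\}$, and in both cases $\operatorname{dist}(\widehat w_k,B_0)\to0$ in probability.

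Every subsequence has a further subsequence along which this convergence is almost sure. Pass to it and fix the grid, outside a null set. Take any weak limit of the tight sequence $(\widetilde F,\varepsilon,\widehat w_k)$, and let $\nu$ be the conditional law of its last coordinate given the first two. The law of $(\widetilde F,\varepsilon)$ does not depend on $k$. Approximation in $L^1$ therefore gives $\E\psi(\widehat w_k)\to\E\int\psi\,d\nu$ along the limiting subsequence, for every $(\widetilde F,\varepsilon)$-measurable $\psi\in C(\W)$ with $\E\|\psi\|<\infty$. In particular, $\nu$ is carried by $B_0$, and $\E D_k(\widehat w_k)\to\E\int D\,d\nu$. It remains to show that this limit does not depend on any of our choices.

Fix $t\in\W$ and put $\eta=f(t)-\E f(t)$ and $h_k=\Cov(f_k(\cdot),\eta)$. Let $\varphi(\xi_1,\ldots,\xi_N)$ be a smooth compactly supported function of $\varepsilon$ and finitely many values of $\widetilde F$, and put $\partial\varphi=\sum_i\Cov(\eta,\xi_i)\,\partial_i\varphi$. Gaussian integration by parts in finite dimensions gives $\E[\varphi\,h_k(\widehat w_k)]=\E[q_k(\eta\varphi-\partial\varphi)]$. In the limit,
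\[
 \E\Bigl[\varphi\int\kappa(w,t)\,\nu(dw)\Bigr]=\E[q(\eta\varphi-\partial\varphi)].
\]
The right side involves neither the grid nor the sequence. Hence the difference $\lambda$ of two possible limits $\nu$ almost surely satisfies $\sum_{w\in B_0}\lambda(\{w\})\kappa(w,\cdot)=0$. By strict positive definiteness, $\lambda$ is carried by pinned points, all with value $q$, and it has total mass zero. In case (b) there is at most one such point. In case (a), either the candidate is the only one, or they are all earlier evaluation points, where $D=0$. In every case $\int D\,d\lambda=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-supp}]
Average $r_L(f)$ over both the path and the grid. The resulting function of $\theta$ converges to $J$, and has partial derivative $\E\gamma_L$ because ties have probability zero. The $\gamma_L$ are locally bounded by a constant, so Lemma \ref{lem-stable} gives $\E\gamma_{L_k}(\theta_k)\to\gamma(\theta)$ along all the sequences considered there. Consequently $\gamma$ is continuous, $\E\gamma_L\to\gamma$ locally uniformly, and $\gamma$ is the corresponding partial derivative of $J$.

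For (b), each coordinate of the estimator has conditional mean $\gamma_L$ and conditional variance $O(1/M)$, which proves the claim. For (a), the envelope argument in the proof of Proposition \ref{prop-main} now applies, with $2\E[\Lambda\mid Z=z]$ in place of $b(z)$. It identifies each coordinate of $\nabla\acqf(u)$ with the integral over $z$ of $-\gamma(u,x_*(z))$. The conditional mean of that coordinate of $\widehat g$ is the same integral with $\gamma_L$ in place of $\gamma$. This holds for any path sampler, since $\gamma_L$ is a derivative of $\E_{v,z}[r_L(F_x)]$. The conditional mean therefore converges in mean square, by Lemma \ref{lem-stable} and dominated convergence, and the conditional variance is again at most $4\E\Lambda^2/K$.
\end{proof}

\end{document}
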